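\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Exact subspace search improves the worst-case rate\\ of non-smooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the seventies, A.~Nemirovski and D.~Yudin showed that a large-scale non-smooth convex problem requires order $\eps^{-2}$ subgradients. In 1982 A.~Nemirovski obtained an optimal method for smooth problems from exact minimization over small subspaces. In 2017 S.~Guminov et al.\ added exact line search to Yu.~Nesterov's universal method, and observed a large speed-up on a non-smooth test problem and none on a smooth one. The guarantees of such methods, however, are the same as those of methods without any search. In this paper we show that exact search can improve the worst case. Suppose that the objective, with a proximal term, can be minimized over subspaces whose dimension is an arbitrarily small fixed fraction of the dimension $n$. Then randomized methods solve non-smooth problems with $\tilde O(\eps^{-4/3})$ searches for every $n$, and as $n\to\infty$ the optimal number of searches is $\tilde\Theta(\eps^{-1})$. If the gradient is H\"older continuous with exponent $\nu$, the optimal number is $\tilde\Theta(\eps^{-1/(1+\nu)})$ in place of the classical $\Theta(\eps^{-2/(1+3\nu)})$, and it is attained by a universal method. Thus the search gives a polynomial gain for every $\nu<1$ and no gain for $\nu=1$. Deterministic methods gain nothing.
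\end{abstract}

\noindent\textbf{Keywords:} Convex optimization; Non-smooth optimization; Subspace search; Universal methods; Oracle complexity

\noindent\textbf{AMS Subject Classification:} 90C25, 90C60, 68Q25

\section{Introduction}

Convex objectives with H\"older continuous gradient form a scale that joins non-smooth problems ($\nu=0$) to smooth ones ($\nu=1$). Let $M$ be the H\"older constant, $R$ the distance to a solution and $\eps$ the accuracy, and put
\[W=MR^{1+\nu}/\eps.\]
In high dimension, order $W^{2/(1+3\nu)}$ calls of the first-order oracle are necessary and sufficient \cite{NY,NN,GN}. The method of \cite{Nes15} attains this bound without knowing $\nu$ or $M$.

Many methods use a stronger operation, namely exact minimization over a line or a subspace \cite{Nem82,SESOP,NGGD,KDG}. Guminov, Gasnikov, Anikin and Gornov \cite{GGAG} built a universal method with exact line search on the linear coupling framework of \cite{AO}. On their non-smooth test problem it was up to about 300 times faster than the method of \cite{Nes15}, while on their smooth one it was no faster. Its guarantee is nevertheless the classical one. Drori and Taylor \cite{DT} showed that, on the smooth and on the Lipschitz class, even minimization over the span of all past gradients has the same worst case as a method with fixed steps. This leaves open whether exact search is useless in the worst case when the subspaces may be chosen freely.

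We answer this question. A search in $m$ dimensions can be imitated with about $m\ln(1/\eps)$ subgradients, so a better exponent requires a large $m$. We let $m$ be a fixed fraction $\alpha\in(0,1)$ of the dimension $n$. The number of searches is then a power of $W$, up to logarithmic factors and factors depending on $\alpha$, with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|l}
Methods & exponent & $\nu=0$ & $\nu=1$ & Theorem\\ \hline
deterministic, large $n$ (optimal) & $\frac{2}{1+3\nu}$ & $2$ & $1/2$ & \ref{th:first}, \ref{th:lower}\\
randomized, every $n$ (upper bound) & $\frac{4}{(1+\nu)(3+\nu)}$ & $4/3$ & $1/2$ & \ref{th:all}\\
randomized, $n\to\infty$ (optimal) & $\frac{1}{1+\nu}$ & $1$ & $1/2$ & \ref{th:main}, \ref{th:lower}
\end{tabular}
\end{center}
In particular the rate $1/\eps$, which smoothing \cite{Nes05} gives for objectives of known structure, becomes available for an arbitrary Lipschitz convex function. To our knowledge, no improvement of the Nemirovski--Yudin exponent by means of subspace search was known.

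Descent along random lines and subspaces is well studied for smooth objectives \cite{SMG,OPT}. On a non-smooth objective it can stall at a point that is not optimal. Our starting point is that on a proximal problem with a randomly shifted center it converges linearly, at a rate independent of $n$. The proof uses Gordon's escape theorem \cite{Gor}; related estimates were applied to random embeddings in global optimization in \cite{CMO}. The main difficulty is to keep the centers generic along the whole trajectory of an accelerated method.

The rest of this section fixes the oracle and states the known results that we use. In \textbf{Section 2} we present the method and prove its rate for large $n$. \textbf{Section 3} modifies it for arbitrary $n$. \textbf{Section 4} contains the lower bounds.

\subsection{Preliminaries}

All norms are Euclidean, the starting point is the origin, and $W\ge1$.

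\begin{definition}
For $\nu\in[0,1]$, the class $\F_\nu(M,R)$ consists of the convex functions $f:\R^n\to\R$ that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy
\[\|g-g'\|\le M\|x-x'\|^\nu\qquad\text{for all }x,x'\in\R^n,\ g\in\partial f(x),\ g'\in\partial f(x').\]
Here $0^0=1$. We write $f^*=f(x^*)$.
\end{definition}

\begin{definition}
An \emph{$m$-dimensional search} is specified by a proper closed convex function $\psi$ that is bounded below and whose domain lies in an affine subspace of dimension at most $m$. The oracle returns a minimizer $y$ of $f+\psi$, if there is one, together with $f(y)$ and some $g\in\partial f(y)$ such that $-g\in\partial\psi(y)$. Ties are broken by an arbitrary fixed rule.
\end{definition}

The indicator of a point gives the first-order oracle. The indicator of a ray, a segment or a subspace gives the usual exact searches. Apart from first-order calls in Section~3, our methods only minimize
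\[\Phi_p(u)=f(u)+\frac1{2\lambda}\|u-p\|^2\]
over affine subspaces. This is the Lagrangian form of minimizing $f$ over an $m$-dimensional disc. The lower bounds allow every $\psi$.

Let $f_\lambda(p)=\min_{\R^n}\Phi_p$ be the Moreau envelope, let $P(p)$ be the minimizer, and let $Q(p)=p-P(p)$. Recall that $f_\lambda$ is convex, that $Q(p)=\lambda\nabla f_\lambda(p)\in\lambda\partial f(P(p))$, and that $P$ and $Q$ are nonexpansive. Consequently
\begin{equation}\label{eq:Q}
\|Q(p)-Q(p')\|\le\lambda M\|p-p'\|^\nu .
\end{equation}
Throughout, $\gamma,\gamma_1,\gamma_2,\dots$ are independent $N(0,I/n)$ vectors in $\R^n$, so that $\E\|\gamma\|^2=1$.

\begin{definition}
The \emph{stiffness} of a point $p$ at scale $s>0$ is
\[\beta_s(p)=\frac{2\lambda}{s^2}\big(\E f_\lambda(p+s\gamma)-f_\lambda(p)\big)\in[0,1].\]
\end{definition}

Informally, this is the fraction of directions in which $f$ has a kink at $P(p)$. Since $\nabla\beta_s(p)=2s^{-2}\E[Q(p+s\gamma)-Q(p)]$, the function $\beta_s$ is $(2/s)$-Lipschitz.

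\subsection{Known results}

Our benchmark is the following bound. We also use it as a subroutine in Section~3.

\begin{theorem}[\cite{NN,Nes15}]\label{th:first}
Let a convex function have H\"older continuous subgradients, with known $\nu$ and $M$, on a ball of radius $d$. It can be minimized over this ball to accuracy $\eps$ by a deterministic method with $O\big(1+(Md^{1+\nu}/\eps)^{2/(1+3\nu)}\big)$ first-order calls.
\end{theorem}

\begin{theorem}[Gordon \cite{Gor}; see also {\cite[Section 3]{CRPW}}]\label{th:gordon}
Let $V$ be a nonempty closed subset of the unit sphere with $w(V):=\sqrt n\,\E\max_{v\in V}\la v,\gamma\ra\le\sqrt{m-1}$. If $S$ is a uniformly random $m$-dimensional linear subspace, then
\[\Prob(V\cap S^\perp\ne\emptyset)\le\exp\big(-(\sqrt{m-1}-w(V))^2/2\big).\]
\end{theorem}

We also use three standard facts about Gaussian concentration \cite{Led}. First, $\Prob(\|\gamma\|>2)\le e^{-n/2}$. Second, the mean and the median of a $1$-Lipschitz function of $\sqrt n\gamma$ differ by at most $1$. Third, if $\Gamma=(\gamma_1,\dots,\gamma_B)$ belongs to a closed set $\mathcal A$ with probability at least $1/2$, then
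\begin{equation}\label{eq:iso}
\Prob(\operatorname{dist}(\Gamma,\mathcal A)>\delta)\le e^{-n\delta^2/2}.
\end{equation}

\section{Linear Coupling Method with Subspace Search}

Assume that $m\ge\alpha n$. The method draws $B$ random shifts of length about $r$ and applies accelerated gradient steps to the function
\[F(x)=\frac1B\sum_{i=1}^Bf_\lambda(x+r\gamma_i),\]
whose gradient is $1/\lambda$-Lipschitz. The proximal points that make up $\nabla F$ are computed by searches over random subspaces.

For a number of iterations $T$ we set
\[r=\frac RT,\quad\lambda=\frac{400r^2}{\eps},\quad\theta=10^{-6}\alpha,\quad\kappa=\frac{\theta}{100},\quad\sigma=\frac{12}{\sqrt\alpha},\quad q=\Big(1-\frac1{32\sigma^2}\Big)^{1/2},\quad\rho_j=q^jR.\]
Let $J$ be the least integer with $3\sigma^2\rho_{J-1}\le r/T$, and let
\[b=\Big\lceil\frac{20}{\theta}\Big(1+\ln\Big(1+\frac{64\sigma T^2}{\theta}\Big)\Big)\Big\rceil .\]
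Both $J$ and $b$ depend only on $T$ and $\alpha$, and both are $O(\alpha^{-1}\ln(2T/\alpha))$. The constants are not optimized. By $\Pi$ we denote the projection onto the ball $\|x\|\le R$.

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}
\caption{LCSS($f$, $\eps$, $R$, $\alpha$, $T$, $B$)}
\Input{accuracy $\eps$; radius $R$; fraction $\alpha$; number of iterations $T$; number of shifts $B$.}
$y_0\gets0$, $z_0\gets0$; draw $\gamma_1,\dots,\gamma_B$\\
\For{$k=1$ to $T$}{
 $\tau_k\gets\frac2{k+1}$, \ $x_k\gets\tau_kz_{k-1}+(1-\tau_k)y_{k-1}$\\
 $p_i\gets x_k+r\gamma_i$, \ $u_i\gets p_i$ \ for $i=1,\dots,B$\\
 \For{$j=1$ to $J$}{
  draw a new uniformly random $m$-dimensional linear subspace $S$\\
  $u_i\gets\argmin\limits_{u\in u_i+S}\Phi_{p_i}(u)$ \ for $i=1,\dots,B$
 }
 $z_k\gets\Pi\big(z_{k-1}-\frac k{4B}\sum_i(p_i-u_i)\big)$\\
 $y_k\gets\tau_kz_k+(1-\tau_k)y_{k-1}$
}
\Return{$\hat x=y_T+\frac rB\sum_i\gamma_i$}
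\end{algorithm}

\medskip
In Sections 2 and 3 we assume that $f\in\F_\nu(M,R)$ and
\begin{equation}\label{eq:T}
T\ge(400W/\kappa)^{1/(1+\nu)}.
\end{equation}
This is the same as $\lambda M\le\kappa r^{1-\nu}$, so
\begin{equation}\label{eq:H}
\lambda Mt^\nu\le\kappa\max\{r,t\}\qquad\text{for all }t\ge0.
\end{equation}

We first show that the inner loop converges linearly at points of small stiffness. We measure its error by
\[\rho_p(u)=\sqrt{2\lambda(\Phi_p(u)-f_\lambda(p))}\ \ge\ \|u-P(p)\|.\]
If a search over $u+S$ returns $u^+$ and $g$, we call $v=\lambda g+u^+-p$ its \emph{residual}. We have $v\perp S$, and strong convexity gives $\|u^+-P(p)\|\le\|v\|$.

\begin{lemma}\label{lem:descent}
Let $\theta n\ge2$ and $\rho>0$. Let $p,u$ be fixed points with $\rho_p(u)\le\rho$ and $\beta_{\sigma\rho}(p)\le\theta$. Then, with probability at least $1-e^{-\alpha n/8}$ over $S$,
\[\rho_p(u^+)\le q\rho\qquad\text{and}\qquad\|v\|\le3\sigma^2\rho .\]
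\end{lemma}

\begin{proof}
Move the origin to $P(p)$ by putting $e=u-P(p)$, $e^+=u^+-P(p)$ and
\[\varphi(d)=\lambda\big(f(P(p)+d)-f(P(p))\big)-\la Q(p),d\ra,\qquad H(d)=\varphi(d)+\tfrac12\|d\|^2 .\]
The function $\varphi$ is convex and nonnegative, and $H(d)=\frac12\rho_p(P(p)+d)^2$. Since $v\in\partial H(e^+)$ and $e^+-e\in S$,
\begin{equation}\label{eq:sub}
H(d)\ge H(e^+)+\la v,d-e\ra\qquad\text{for all }d.
\end{equation}
For $\zeta\in\R^n$ let $w=w(\zeta)=P(p+\zeta)-P(p)$, so that $\|w\|\le\|\zeta\|$. Expanding the square in $\Phi_{p+\zeta}$ gives
\[D(\zeta):=\varphi(w)+\tfrac12\|w-\zeta\|^2=\lambda\big(f_\lambda(p+\zeta)-f_\lambda(p)\big)-\la Q(p),\zeta\ra .\]
Hence $\E D(\sigma\rho\gamma)\le\theta\sigma^2\rho^2/2$. Consider the set
\[Z=\big\{\zeta:\ D(\zeta)\le\rho^2/2048,\ \ \|\zeta\|\le2\sigma\rho,\ \ \la e,\zeta\ra\le\rho^2/32\big\}.\]
By the inequalities of Markov and Chebyshev, the vector $\sigma\rho\gamma$ violates the three conditions with probabilities at most $0.15$, $0.25$ and $1024\sigma^2/n\le0.08$. So it lies in $Z$ with probability more than $1/2$.

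Let $V$ be the set of unit vectors $\hat v$ such that $\la\hat v,\zeta\ra\le3\rho$ for all $\zeta\in Z$. This set does not depend on $S$. If it is nonempty, the median of $\sqrt n\max_{\hat v\in V}\la\hat v,\gamma\ra$ is at most $3\sqrt n/\sigma$. Therefore $w(V)\le\sqrt{\alpha n}/4+1$ and $\sqrt{m-1}-w(V)\ge\sqrt{\alpha n}/2$. By Theorem~\ref{th:gordon}, $V\cap S^\perp=\emptyset$ with probability at least $1-e^{-\alpha n/8}$. Since $v\in S^\perp$, it remains to show that the failure of either conclusion forces $v/\|v\|\in V$.

Let $\zeta\in Z$. Then $\varphi(w)\le\rho^2/2048$, $\|w-\zeta\|\le\rho/32$, $\|w\|\le2\sigma\rho$ and $\la e,w\ra\le\rho^2/16$. For $t=1/(16\sigma^2)$ and $d=(1-t)e+tw$ we obtain
\begin{align*}
H(d)&\le(1-t)H(e)+t\varphi(w)+t(1-t)\la e,w\ra+\tfrac{t^2}2\|w\|^2\\
&\le(1-t)\frac{\rho^2}2+t\rho^2\Big(\frac1{2048}+\frac1{16}+\frac18\Big)\le\frac{q^2\rho^2}{2}.
\end{align*}
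If $\rho_p(u^+)>q\rho$, then \eqref{eq:sub} at this $d$ gives $\la v,w-e\ra<0$. If $\|v\|>3\sigma^2\rho$, then \eqref{eq:sub} at $d=w$ gives $\la v,w-e\ra\le H(w)\le3\sigma^2\rho^2\le\rho\|v\|$. In both cases $v\ne0$ and
\[\la v/\|v\|,\zeta\ra\le\rho+\|e\|+\|\zeta-w\|\le3\rho\qquad\text{for all }\zeta\in Z.\qedhere\]
\end{proof}

Put $\bar\beta(p)=\max_{0\le j<J}\beta_{\sigma\rho_j}(p)$. The minimality of $J$ gives $\sigma\rho_{J-1}\ge R/(4\sigma T^2)$, so $\bar\beta$ is Lipschitz with constant $8\sigma T^2/R$.

All the points $x_k$ lie in the ball of radius $R$. So if $\|\gamma_i\|\le2$, then $\|p_i-x^*\|\le4R$. For $g\in\partial f(p_i)$ we then have $\rho_{p_i}(p_i)\le\lambda\|g\|\le R=\rho_0$ by \eqref{eq:H}. Applying Lemma~\ref{lem:descent} $J$ times gives the following statement about the last residual $v_i$ of the inner loop, conditionally on everything that precedes the loop:
\begin{equation}\label{eq:inner}
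\|\gamma_i\|\le2,\quad\bar\beta(p_i)\le\theta\quad\Longrightarrow\quad\Prob(\|v_i\|>r/T)\le Je^{-\alpha n/8}.
\end{equation}

\subsection{Comparison with earlier methods}

The three sequences $x_k,y_k,z_k$ are coupled as in \cite{AO,Nes15,GGAG}. Acceleration of a Moreau envelope goes back to G\"uler \cite{Gul}, where the proximal map in all $n$ variables is given.

The shifts resemble randomized smoothing \cite{DBW}, but they serve another purpose. For $\nu=0$, randomized smoothing at radius $r$ makes the gradient Lipschitz with constant of order $\sqrt nM/r$. Our shifts make it possible to compute an envelope whose constant is of order $M/(\alpha r)$.

The shifts are drawn only once. New shifts at each step would add noise of order $M$ to the gradient, and the usual stochastic estimate would give $\eps^{-2}$ again. Fixed shifts, on the other hand, become correlated with the iterates. For $f(x)=\|x\|$ and $B=1$, minimizing $F$ moves $p_1$ onto the kink. We will show that this does not happen with logarithmically many shifts.

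\subsection{Convergence Analysis}

The proof rests on four lemmas. The first one says that stiff points are exponentially rare at every scale.

\begin{lemma}\label{lem:rare}
For every $x\in\R^n$ and $s>0$,
\[\Prob\big(\beta_s(x+r\gamma)>\theta/4,\ \|\gamma\|\le2\big)\le e^{-\theta n/10}.\]
\end{lemma}

\begin{proof}
Let $\bar Q(p)=\int_0^1\E Q(p+s\sqrt t\,\gamma)\,dt$. This map is continuously differentiable and satisfies \eqref{eq:Q}. Its Jacobian is symmetric, with eigenvalues in $[0,1]$. Integrating the heat equation
\[\frac{d}{dt}\E f_\lambda(p+s\sqrt t\,\gamma)=\frac{s^2}{2n\lambda}\tr\nabla_p\E Q(p+s\sqrt t\,\gamma)\]
over $t\in(0,1)$ gives $n\beta_s(p)=\tr\nabla\bar Q(p)$.

The map $\Psi(\xi)=\xi+\bar Q(x+\xi)-\bar Q(x)$ is strongly monotone, hence injective. Since $1+t\ge2^t$ on $[0,1]$, we have $\det\nabla\Psi(\xi)\ge2^{n\beta_s(x+\xi)}$. If $\|\xi\|\le2r$, then \eqref{eq:Q} and \eqref{eq:H} give $\|\Psi(\xi)-\xi\|\le2\kappa r$, so $\|\Psi(\xi)\|^2\le\|\xi\|^2+12\kappa r^2$. Let $\phi$ be the density of $r\gamma$, which is proportional to $\exp(-n\|\xi\|^2/(2r^2))$. By a change of variables,
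\[1\ge\int_{\|\xi\|\le2r}\phi(\Psi(\xi))\det\nabla\Psi(\xi)\,d\xi\ge e^{-6\kappa n}\int_{\|\xi\|\le2r}2^{n\beta_s(x+\xi)}\phi(\xi)\,d\xi .\]
The probability in question is therefore at most $e^{6\kappa n}2^{-\theta n/4}\le e^{-\theta n/10}$.
\end{proof}

A point $x$ has only $n$ coordinates, so it cannot make many of the shifted points stiff at once.

\begin{lemma}\label{lem:count}
Let $\theta n\ge20\ln(BJ)$. The following event $\mathcal G$ has probability at least $1-e^{-n}-Be^{-n/2}$: all $\|\gamma_i\|\le2$, and for every $x$ with $\|x\|\le R$, fewer than $b$ indices $i$ satisfy $\bar\beta(x+r\gamma_i)>\theta/2$.
\end{lemma}

\begin{proof}
The ball has a net of mesh $\theta R/(32\sigma T^2)$ with at most $(1+64\sigma T^2/\theta)^n$ points. Moving $x$ to the nearest point of the net changes each $\bar\beta(x+r\gamma_i)$ by at most $\theta/4$. Apply Lemma~\ref{lem:rare} and independence, and take a union over the net, over the sets of $b$ indices and over the scales. The probability that all $\|\gamma_i\|\le2$ but $\mathcal G$ fails is at most
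\[(1+64\sigma T^2/\theta)^n\big(BJe^{-\theta n/10}\big)^b\le(1+64\sigma T^2/\theta)^ne^{-b\theta n/20}\le e^{-n}.\qedhere\]
\end{proof}

Next, a search depends continuously on its data, with a modulus that does not involve $n$.

\begin{lemma}\label{lem:cont}
Let $u^+$ minimize $\Phi_p$ over $u+S$, and let $\tilde u^+$ minimize $\Phi_{\tilde p}$ over $\tilde u+S$. If $\|p-\tilde p\|\le\delta$ and $\|u-\tilde u\|\le\delta$, then $\|u^+-\tilde u^+\|\le4\delta+\sqrt{r\delta}$.
\end{lemma}

\begin{proof}
Let $t=\|u^+-\tilde u^+\|$, and let $v,\tilde v\in S^\perp$ be the residuals. By \eqref{eq:H}, $\|v-\tilde v\|\le r+2t+\delta$. The monotonicity of $\partial f$ gives
\[t^2-\delta t\le\la v-\tilde v,u^+-\tilde u^+\ra=\la v-\tilde v,u-\tilde u\ra\le\delta(r+2t+\delta).\]
Hence $t\le3\delta+\sqrt{\delta^2+r\delta}$.
\end{proof}

The last lemma is the usual estimate for an accelerated method with gradient errors; compare \cite{Lan}. Let $e_k=\frac1B\sum_i(P(p_i)-u_i)$ be the error in iteration $k$.

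\begin{lemma}\label{lem:outer}
Fix shifts with all $\|\gamma_i\|\le2$, and let the points $u_i$ be computed in any way.
\begin{enumerate}
\item[(a)] If $\|e_k\|\le r/T$ for all $k$, then $f(\hat x)-f^*\le\eps/10$.
\item[(b)] If $\|\E e_k\|\le r/T$ and $\E\|e_k\|^2\le2r^2/T$ for all $k$, conditionally on the previous iterations, then $\E f(\hat x)-f^*\le\eps/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_k=\lambda k/4$ and $A_k=\lambda k(k+1)/8$. Then $A_k=A_{k-1}+a_k$, $\tau_k=a_k/A_k$ and $A_k\tau_k^2/(2\lambda)\le1/4$. Smoothness and convexity of $F$ give
\[A_kF(y_k)\le A_{k-1}F(y_{k-1})+a_kF(x^*)+a_k\la\nabla F(x_k),z_k-x^*\ra+\tfrac14\|z_k-z_{k-1}\|^2 .\]
The point $z_k$ is the projection of $z_{k-1}-a_k\nabla F(x_k)-\frac k4e_k$, so
\[\big\la a_k\nabla F(x_k)+\tfrac k4e_k,\,z_k-x^*\big\ra\le\tfrac12\|z_{k-1}-x^*\|^2-\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_k-z_{k-1}\|^2 .\]
Add these inequalities, use $-\frac k4\la e_k,z_k-z_{k-1}\ra\le\frac{k^2}{16}\|e_k\|^2+\frac14\|z_k-z_{k-1}\|^2$, and sum over $k$:
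\[A_T\big(F(y_T)-F(x^*)\big)\le\frac{R^2}2+\sum_{k=1}^T\Big(\frac{k^2}{16}\|e_k\|^2-\frac k4\la e_k,z_{k-1}-x^*\ra\Big).\]
The right-hand side is at most $(\frac12+\frac18+\frac12)R^2$, surely in case (a) and in expectation in case (b). In the same sense $F(y_T)-F(x^*)\le9r^2/\lambda$.

It remains to pass from $F$ to $f$. By \eqref{eq:H}, $F(x^*)\le f^*+M(2r)^{1+\nu}\le f^*+4\kappa r^2/\lambda$. By convexity, $f_\lambda(\hat x)\le F(y_T)$. Finally, with $t=\|Q(\hat x)\|$,
\[f(\hat x)\le f(P(\hat x))+\frac{t^2}\lambda+Mt^{1+\nu}\le f(P(\hat x))+\frac{2t^2+\kappa r^2}{\lambda}.\]
Since $f_\lambda(\hat x)=f(P(\hat x))+t^2/(2\lambda)$, it follows that
\[f(\hat x)-f^*\le4\big(f_\lambda(\hat x)-f^*\big)+\frac{\kappa r^2}\lambda\le4\big(F(y_T)-F(x^*)\big)+\frac{r^2}\lambda .\]
This gives the bound $37r^2/\lambda\le\eps/10$.
\end{proof}

We can now prove the main upper bound. Lemma~\ref{lem:count} still allows a few of the points $p_i$ to be stiff. But the algorithm treats all shifts in the same way, and in high dimension a uniformly continuous procedure cannot single out a few of them.

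\begin{theorem}\label{th:main}
For every $\alpha\in(0,1)$ and $T\ge1$ there is $n_0=n_0(T,\alpha)$ with the following property. Let $n\ge n_0$ and $m\ge\alpha n$, and let $f\in\F_\nu(M,R)$ for some $\nu$ and $M$ that satisfy \eqref{eq:T}. Then LCSS with $B=4b$ returns $\hat x$ such that $f(\hat x)-f^*\le\eps$ with probability at least $2/3$. If $T$ is within a factor of two of the bound \eqref{eq:T}, the number of searches is
\[O\Big(\alpha^{-3}\,W^{\frac1{1+\nu}}\ln^2\frac{2W}\alpha\Big).\]
\end{theorem}

\begin{proof}
The numbers $B$ and $J$ do not depend on $n$. For large $n$, Lemmas~\ref{lem:descent} and~\ref{lem:count} apply and $\Prob(\mathcal G)\ge3/4$. Fix all $TJ$ subspaces, and regard
\[Y_{k,i}=\bar\beta(x_k+r\gamma_i)\]
as a function of $\Gamma=(\gamma_1,\dots,\gamma_B)$.

All indices $i$ use the same subspaces, so $x_k$ is a symmetric function of $\gamma_1,\dots,\gamma_B$. Thus $Y_{k,1},\dots,Y_{k,B}$ have the same distribution. On $\mathcal G$, fewer than $b$ of them exceed $\theta/2$. Hence
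\[\Prob(Y_{k,i}>\theta/2)\le\frac bB+\frac14=\frac12 .\]

Measure all lengths in units of $r$. By Lemma~\ref{lem:cont}, every search has modulus of continuity $4\delta+\sqrt\delta$. The other steps of the algorithm and the function $\bar\beta$ are Lipschitz, with constants depending only on $T$ and $\alpha$. The number of steps also depends only on $T$ and $\alpha$. So there is $\delta_0=\delta_0(T,\alpha)>0$ such that
\[\|\Gamma-\tilde\Gamma\|\le\delta_0\quad\Longrightarrow\quad|Y_{k,i}(\Gamma)-Y_{k,i}(\tilde\Gamma)|\le\theta/2 .\]
Now \eqref{eq:iso}, applied to the set $\{Y_{k,i}\le\theta/2\}$, gives $\Prob(Y_{k,i}>\theta)\le e^{-n\delta_0^2/2}$. This holds for every choice of the subspaces, and therefore also for random ones.

The value $Y_{k,i}$ is determined before the inner loop of iteration $k$ starts, so we may apply \eqref{eq:inner}. Except with probability
\[Be^{-n/2}+TB\big(e^{-n\delta_0^2/2}+Je^{-\alpha n/8}\big),\]
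all $\|\gamma_i\|\le2$ and every inner loop ends with $\|u_i-P(p_i)\|\le r/T$. In that case Lemma~\ref{lem:outer}(a) applies. The exceptional probability tends to zero as $n\to\infty$. The number of searches is $TBJ$, which has the stated order.
\end{proof}

The method is universal, since its steps involve neither $\nu$ nor $M$. One can run it with $T=1,2,4,\dots$ and keep the best output. For large $n$ this reaches accuracy $\eps$ within the bound of the theorem for every admissible pair $(\nu,M)$.

\section{Arbitrary dimension}

The proof above composes $TJ$ square roots, so the value of $n_0$ that it gives is doubly exponential in $TJ$. We now remove the assumption on $n$, at the price of a larger exponent. Stiff points are no longer excluded. We detect them by their residuals and treat them with a first-order method. The resulting error is made nearly unbiased by the multilevel estimator of proximal points from \cite{ACJJS}.

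\begin{theorem}\label{th:all}
Let $\nu$ and $M$ be known. For every $n$ and every $m\ge\alpha n$ there is a randomized method which, for each $f\in\F_\nu(M,R)$, finds $\hat x$ with $f(\hat x)-f^*\le\eps$ with probability at least $2/3$, using
\[O\Big(\alpha^{-4}\,W^{\frac{4}{(1+\nu)(3+\nu)}}\ln^5\frac{2W}\alpha\Big)\]
searches of dimension at most $m$.
\end{theorem}

Since $(1+\nu)(3+\nu)-2(1+3\nu)=(1-\nu)^2$, this exponent is smaller than $2/(1+3\nu)$ for every $\nu<1$.

\begin{proof}
Let $T$ be the least integer satisfying \eqref{eq:T}, and put
\[\ell=\ln\frac{2W}\alpha,\quad c=\frac{2(1-\nu)}{1+3\nu}\in[0,2],\quad B=\big\lceil T^{\frac{1-\nu}{3+\nu}}\big\rceil,\quad L=\lceil\log_2T\rceil,\quad d_0=\frac{rB}{\sqrt{3bLT}}\le r.\]
Let $C$ be a large absolute constant. If $n\le C\ell/\alpha$, the center of gravity method \cite{NY} solves the problem with $O(n\ell)$ first-order calls. So assume that $n>C\ell/\alpha$. Then Lemmas~\ref{lem:descent} and~\ref{lem:count} apply, and
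\begin{equation}\label{eq:fail}
e^{-n}+Be^{-n/2}+TBJe^{-\alpha n/8}\le\tfrac1{10}.
\end{equation}

\emph{An estimator of $P(p)$.} Suppose that we know a point within distance $d$ of $P(p)$. On the ball of radius $d$ around it, the subgradients of $\Phi_p$ have H\"older constant $M+(2d)^{1-\nu}/\lambda$. Minimizing $\Phi_p$ over this ball to accuracy $d^2/(8\lambda)$ gives a point within $d/2$ of $P(p)$. By Theorem~\ref{th:first} and the bound $\lambda M\le\kappa r^{1-\nu}$, this takes $O(1+(r/d)^c)$ calls. Suppose that $\|p-P(p)\|\le R$, as is the case for all $p_i$ on $\mathcal G$. Repeated halving, started from $p$, gives points $u^{(0)},\dots,u^{(L)}$ with $\|u^{(j)}-P(p)\|\le2^{-j}d_0$. It reaches $u^{(j)}$ after $O(\ell(2^jr/d_0)^c)$ calls.

Draw an integer $I\ge1$ with $\Prob(I=j)=3\cdot4^{-j}$. Set
\[\hat u=u^{(0)}+\tfrac13\,4^I\big(u^{(I)}-u^{(I-1)}\big)\quad\text{if }I\le L,\qquad\hat u=u^{(0)}\quad\text{otherwise}.\]
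Then $\E\hat u=u^{(L)}$, which is within $r/T$ of $P(p)$. Also
\[\E\|\hat u-\E\hat u\|^2\le\sum_{j=1}^L\tfrac13\,4^j(3\cdot2^{-j}d_0)^2=3Ld_0^2 .\]
Since $c\le2$ and $(T/B^2)^{c/2}\le B$, the expected cost of $\hat u$ is $O(\ell^2(r/d_0)^c)=O(\ell^2bLB)$.

\emph{The method.} Run LCSS with the above $B$. After each inner loop, call an index $i$ \emph{rejected} if $\|v_i\|>r/T$. If at least $b$ indices are rejected, stop with a failure. Otherwise replace each rejected $u_i$ by an independent estimator $\hat u$ of $P(p_i)$. By Lemma~\ref{lem:count}, \eqref{eq:inner} and \eqref{eq:fail}, with probability at least $9/10$ the event $\mathcal G$ holds and no failure occurs.

For the analysis, fix shifts in $\mathcal G$ and continue a failed run with exact proximal points. An index that is not rejected has $\|u_i-P(p_i)\|\le r/T$. Therefore, given the past and the outcome of the inner loop,
\[\|\E e_k\|\le\frac rT,\qquad\E\|e_k\|^2\le\frac{r^2}{T^2}+\frac{3bLd_0^2}{B^2}\le\frac{2r^2}T .\]
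By Lemma~\ref{lem:outer}(b) and Markov's inequality, the error exceeds $\eps$ with probability at most $1/10$. The expected number of calls is
\[O\big(TB(J+b^2L\ell^2)\big)=O\big(\alpha^{-2}\ell^5T^{4/(3+\nu)}\big).\]
Interrupting the method after ten times this number of calls adds at most $1/10$ to the probability of failure. Since $T=O((W/\alpha)^{1/(1+\nu)})$, the theorem follows.
\end{proof}

\section{Lower bounds}

We now show that Theorem~\ref{th:main} has the optimal exponent and that randomization is necessary.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Consider a method that makes $N$ searches of dimension at most $m$ and returns a point $\hat x$. Put $K=N+2$.
\begin{enumerate}
\item[(a)] If the method is deterministic and $n\ge m+2K$, then for some $f\in\F_\nu(M,R)$
\[f(\hat x)-f^*\ge c_0MR^{1+\nu}K^{-\frac{1+3\nu}2}.\]
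\item[(b)] Let $\alpha\in(0,1)$ and $\chi=2\alpha/(1-\alpha)$. If the method is randomized, $m\le\alpha n$ and $n\ge n_1(N,\alpha)$, then for some $f\in\F_\nu(M,R)$, with probability at least $1/2$,
\[f(\hat x)-f^*\ge c_0MR^{1+\nu}\min\Big\{K^{-\frac{1+3\nu}2},\ (K\sqrt\chi)^{-(1+\nu)}\Big\}.\]
\end{enumerate}
\end{theorem}

The hard function starts from the usual smoothed chain of hidden directions \cite{NY,GN,WS}. One search over a large subspace would reveal the whole chain, so we add a wall that grows in the remaining directions. Close to the chain the wall is quadratic, and it limits how far a search can move. Far from the chain it switches the chain off, an idea taken from the parallel lower bound of \cite{BJLLS}. The notation of the proof is independent of Sections 2 and 3.

\begin{proof}
\emph{Construction.} Put $r=R$ in case (a) and $r=R/(20K\sqrt\chi)$ in case (b). For a number $\eta>0$ chosen below, let
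\[\Delta=\frac\eta K,\quad b_j=2\eta-j\Delta,\quad s=\frac{4\eta\sqrt K}R,\quad G=\frac\eta r,\quad\lambda=\frac{r^2}\eta,\quad\tau=\min\Big\{\frac{\Delta}{100s\lambda},\frac{\eta}{4R\sqrt K}\Big\}.\]
Let $u_1,\dots,u_K$ be orthonormal. For $k\le K$ define
\[\mathcal L_k(x;a,w)=\sum_{j\le k}a_j\big(s\la u_j,x\ra+b_j\big)+\la w,x\ra-\frac\Delta8\|a\|^2-\frac\lambda2\|w\|^2 .\]
Let $f_k(x)$ be the maximum of $\mathcal L_k(x;a,w)$ over all $a\in\R^k_+$ and $w\in\R^n$ such that
\begin{equation}\label{eq:dom}
\sum_ja_j\le1,\qquad\frac{\|w\|}G+\sum_ja_j\le2,\qquad|\la w,u_j\ra|\le\tau\quad(j\le k).
\end{equation}
The function $f_k$ is convex, nonnegative and differentiable. Its gradient is $s\sum_ja_ju_j+w$, where $(a,w)$ is the maximizer. The objective is
\[f=f_K+\omega,\qquad\omega(x)=\frac{\eta}{2R}\sqrt{\|x\|^2+R^2/16}.\]
It is strictly convex and coercive, so every search has exactly one answer.

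\emph{Membership in the class.} Let $(a,w)$ and $(a',w')$ be the maximizers for $f_K$ at two points at distance $t$. Put $h_1=s\|a-a'\|\le2s$, $h_2=\|w-w'\|\le4G$ and $\mu=\Delta/(4s^2)$. The two gradients differ by at most $h_1+h_2$, and strong concavity gives $\mu h_1^2+\lambda h_2^2\le t(h_1+h_2)$. If $h_1\ge h_2$, this yields $h_1\le2t/\mu$. Otherwise it yields $h_2\le2t/\lambda$. So the H\"older constant of $\nabla f_K$ is at most
\[4s^{1-\nu}\mu^{-\nu}+8G^{1-\nu}\lambda^{-\nu}\le256\,\eta K^{\frac{1+3\nu}2}R^{-1-\nu}+8\eta r^{-1-\nu}.\]
The H\"older constant of $\nabla\omega$ is at most $2\eta R^{-1-\nu}$. The sum is at most $M$ for
\[\eta=\frac M{266}\min\Big\{R^{1+\nu}K^{-\frac{1+3\nu}2},\ r^{1+\nu}\Big\}.\]
At $\bar x=-\frac R{2\sqrt K}\sum_ju_j$ all the numbers $s\la u_j,\bar x\ra+b_j$ are negative. Hence $f_K(\bar x)\le\tau R\sqrt K/2\le\eta/8$ and $f^*\le f(\bar x)<\eta/2$. As $f(x)\ge\eta\|x\|/(2R)$, the minimizer has norm less than $R$. Thus $f\in\F_\nu(M,R)$, and it suffices to prove that $f(\hat x)\ge\eta$.

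\emph{Optimality conditions.} At a point $y$, let $\pi_0,\pi_1\ge0$ be Lagrange multipliers for the first two constraints in \eqref{eq:dom}. We call $\pi=\pi_0+\pi_1$ the \emph{price}. If $\pi_1>0$, then $\|w\|\ge G$. The stationarity conditions are
\begin{equation}\label{eq:kkt}
\frac\Delta4a_j=\big(s\la u_j,y\ra+b_j-\pi\big)_+,\qquad y=\Lambda w+\sum_{j\le k}c_ju_j .
\end{equation}
Here $c_j\la w,u_j\ra=\tau|c_j|$ and $\Lambda=\lambda+\pi_1/(G\|w\|)$, with $\Lambda=\lambda$ if $\pi_1=0$. In particular $\Lambda\le\lambda(1+\pi/\eta)$. Substituting \eqref{eq:kkt} into $\mathcal L_k$ and using complementary slackness, we get
\begin{equation}\label{eq:price}
f_k(y)\ge\pi_0+2\pi_1\ge\pi .
\end{equation}

Now let $k<K$ and suppose that
\begin{equation}\label{eq:hidden}
\pi\ge b_{k+1}+\Delta/4\qquad\text{and}\qquad|\la w,u_j\ra|\le\tau\quad\text{for all }j>k.
\end{equation}
For $j>k$ we then have
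\begin{equation}\label{eq:ext}
s|\la u_j,y\ra|=s\Lambda|\la u_j,w\ra|\le\frac\Delta{100}\Big(1+\frac\pi\eta\Big)\le\pi-b_{k+1}.
\end{equation}
The last inequality holds at $\pi=b_{k+1}+\Delta/4\le2\eta$, and hence for all larger $\pi$. So the same $a$, $w$ and multipliers, padded with zeros, satisfy the optimality conditions for $f_K$. Thus \eqref{eq:hidden} implies that $f_k$ and $f_K$ have the same value and gradient at $y$.

Regard $\hat x$ as search number $N+1$, over a single point. Consider the \emph{ideal run}, in which the $k$-th search $\psi_k$ is answered for the function $f_k+\omega$. In this run $\psi_k$ is determined by $u_1,\dots,u_{k-1}$ and the randomness of the method. If \eqref{eq:hidden} holds at every answer, the ideal run is also the run on $f$. Then \eqref{eq:price} gives $f(\hat x)\ge b_K=\eta$, as required.

\emph{Deterministic methods.} Choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$, to the vectors $w$ of all earlier answers and, for $k<K$, to $\dom\psi_k$. This is possible because $n\ge m+2K$. The second part of \eqref{eq:hidden} then holds. At the $k$-th answer we have $\la u_k,y\ra=0$ and $a_k\le1$, so \eqref{eq:kkt} gives $\pi\ge b_k-\Delta/4$. This is enough for the first part, and (a) is proved.

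\emph{Randomized methods.} Fix the randomness of the method and choose $u_1,\dots,u_K$ uniformly at random. Below, ``with high probability'' means with probability tending to one as $n\to\infty$, at a rate that depends only on $K$ and $\alpha$. The vector $w$ of the $k$-th answer depends only on $u_1,\dots,u_k$, and $\|w\|\le2G$. The ratio $\tau/G$ depends only on $K$ and $\alpha$. So the second part of \eqref{eq:hidden} holds with high probability. It remains to bound the price.

Write $u=u_k$. Let $\mathcal L'=\mathcal L_k-a_ks\la u,x\ra$, and let $f'$ be the maximum of $\mathcal L'$ under \eqref{eq:dom} without the constraint on $\la w,u\ra$. Let $y'$ minimize $f'+\omega+\psi_k$, with maximizer $(a',w')$ and price $\pi'$. None of these depends on $u$. Let $\Pi_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_{k-1}$, and put
\[V=\Pi_k\operatorname{span}(\dom\psi_k\cup\{w'\}),\qquad\dim V\le\alpha n+2 .\]
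Given $u_1,\dots,u_{k-1}$, the vector $u$ is uniform on a sphere in dimension $n-k+1$. The squared length of its projection onto $V$ concentrates around $\dim V/(n-k+1)$, and $\alpha<\chi/(1+\chi)$. So with high probability
\begin{equation}\label{eq:angle}
|\la w',u\ra|\le\tau\qquad\text{and}\qquad\la u,v\ra^2\le\chi\,\|v-\la u,v\ra u\|^2\quad\text{for all }v\in V.
\end{equation}
Assume this event. As in \eqref{eq:ext}, we have $s|\la u,y'\ra|\le\frac\Delta{100}(1+\pi'/\eta)$.

Suppose first that $\pi'\ge b_k+\Delta/4$. Then $a'_k=0$ and $s\la u,y'\ra+b_k\le\pi'$. Hence $(a',w')$ satisfies the optimality conditions for $f_k$ at $y'$, and $\nabla f_k(y')=\nabla f'(y')$. So $y'$ is the $k$-th answer, and its price $\pi'$ is large enough.

Suppose now that $\pi'<b_k+\Delta/4\le2\eta$, so that $s|\la u,y'\ra|\le0.03\Delta$. Let $y$ be the $k$-th answer, with maximizer $(a,w)$, and assume for a contradiction that $\pi<b_{k+1}+\Delta/4$. Then $\Lambda\le3\lambda$, and \eqref{eq:kkt} with $a_k\le1$ gives
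\[t:=-s\la u,y\ra>\Delta/2 .\]
The pair $(a',w')$ is feasible for $f_k$, and $(a,w)$ is feasible for $f'$. Strong concavity in $w$ therefore gives
\begin{align*}
\mathcal L_k(y;a,w)&\ge\mathcal L_k(y;a',w')+\tfrac\lambda2\|w-w'\|^2,\\
\mathcal L'(y';a',w')&\ge\mathcal L'(y';a,w)+\tfrac\lambda2\|w-w'\|^2 .
\end{align*}
Moreover, $y$ minimizes $\mathcal L_k(\cdot\,;a,w)+\omega+\psi_k$ and $y'$ minimizes $\mathcal L'(\cdot\,;a',w')+\omega+\psi_k$. Hence
\[\mathcal L_k(y;a,w)+\mathcal L'(y';a',w')\le\mathcal L_k(y';a,w)+\mathcal L'(y;a',w').\]
The three inequalities together yield
\[\lambda\|w-w'\|^2\le a_ks\la u,y'\ra-a_k's\la u,y\ra\le0.03\Delta+t\le1.06\,t .\]
Consider $v=\Pi_k(y-\Lambda w')\in V$. By \eqref{eq:kkt}, its component orthogonal to $u$ has norm at most $\Lambda\|w-w'\|$. On the other hand, $s|\la u,v\ra|\ge t-s\Lambda\tau\ge0.94\,t$. So \eqref{eq:angle} gives
\[(0.94\,t)^2\le9\chi s^2\lambda^2\|w-w'\|^2\le9.54\,\chi s^2\lambda\,t .\]
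By the choice of $r$ we have $\chi s^2\lambda=\Delta/25$. Thus $t\le0.44\Delta$, a contradiction.

So \eqref{eq:hidden} holds at all $N+1$ answers with high probability. Averaging over the randomness of the method gives fixed $u_1,\dots,u_K$ for which $f(\hat x)\ge\eta$ with probability at least $1/2$.
\end{proof}

For fixed $\alpha$, the minimum in (b) has order $K^{-(1+\nu)}$. Together with Theorem~\ref{th:main}, this shows that for $m=\lfloor\alpha n\rfloor$ and all sufficiently large $n$, the least number of searches $N$ that gives accuracy $\eps$ with probability $2/3$ satisfies
\[c_\alpha W^{\frac1{1+\nu}}\le N+2\le C_\alpha W^{\frac1{1+\nu}}\ln^2(2W).\]
If instead $\alpha\le\frac12K^{-(1-\nu)/(1+\nu)}$, then (b) is the classical bound. In particular, in high dimension a search of bounded dimension does not improve the worst-case rate, even for randomized methods.

\section*{Conclusions}

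Exact search can improve the worst-case rate of convex optimization. In high dimension this requires an objective class that is not smooth, a randomized method, and subspaces that are not too small a fraction of the space. For any fixed fraction, the optimal error after $N$ searches changes from $N^{-(1+3\nu)/2}$ to $N^{-(1+\nu)}$ as $n\to\infty$, up to logarithmic factors, and a universal method attains it.

These are statements about oracle complexity. A search in $\alpha n$ variables is expensive, and our results do not explain the behaviour of line search in the experiments of \cite{GGAG}. Three questions remain open: whether the exponent $1/(1+\nu)$ is attainable when $n$ is polynomial in $W$, what the exact dependence on $\alpha$ is, and whether the proximal term can be removed from the searches.

\end{document}
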